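\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Correcting Gradient Clipping in Private SGD:\\ Optimal Rates under Rough Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private SGD clips every per-example gradient, and clipping is biased. If the gradients have only $k$ bounded moments, then in the worst case every private algorithm pays for this. The privacy error grows from $\eta=\sqrt d/(n\epsilon)$, its value for Lipschitz losses, to $\eta^{1-1/k}$. Chen, Wu and Hong observed that the bias is harmless when the gradient noise is symmetric, but their guarantee has an error floor once the symmetry is inexact. We show that a very rough form of symmetry is enough: every halfspace through the true gradient should contain a constant fraction of the per-example gradients. Under this condition we give a polynomial-time private algorithm for stochastic convex optimization with excess population risk $\tO(\eta+(n\epsilon)^{-(k-1)/(2k-1)})$. The price of heavy tails is thus independent of the dimension, and in high dimension the Lipschitz rate is recovered. The algorithm projects a very noisy gradient estimate onto the bounded reweightings of the clipped gradients. A matching lower bound determines the minimax rate, up to logarithms, as a function of the sample size, the dimension, the privacy level and the degree of asymmetry. We also give a guarantee for smooth non-convex objectives.
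\end{abstract}

\section{Introduction}\label{sec:intro}

The standard way to train a model under differential privacy \citep{DMNS06} is DP-SGD \citep{abadi}. It replaces each per-example gradient $g$ by
\[
\clip(g,c)=g\cdot\min\{1,c/\|g\|\},
\]
averages the results, and adds Gaussian noise proportional to $c$. With $n$ examples, $d$ parameters and privacy level $\epsilon$, the effect of this noise is governed by
\[
\eta=\frac{\sqrt d}{n\epsilon}.
\]
For convex Lipschitz losses nothing needs to be clipped, and the optimal excess risk is $n^{-1/2}+\eta$ \citep{BFTT19}. (We omit scale parameters and logarithms in this section.) If the gradient norm has only a bounded $k$-th moment, a threshold $c$ costs $c^{1-k}$ in bias and $c\eta$ in noise. The best compromise gives $n^{-1/2}+\eta^{1-1/k}$, and no private algorithm does better in the worst case \citep{ALT24,LR23,Lowy26}.

Chen, Wu and Hong \citep{CWH20} proposed a geometric reason why practice may escape this worst case. If the gradient noise is symmetric, the expected clipped gradient remains aligned with the true gradient. In their experiments, random projections of the gradients look roughly symmetric. For noise that is only roughly symmetric, however, their bound contains a Wasserstein-type term that does not decrease with $n$. They asked what can be said for broader classes of distributions. The next two examples, with $k=2$, show why tuning the threshold does not answer the question.

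\xhdr{Example 1.} Let $f(x,s)=sx_1$ on the unit ball, let $c\ge4$, and put $q=1/c^2$. With probability $1-q$, the example $s$ is a random sign minus $2qc/(1-q)$. With probability $q$, it equals $c$ in one problem and $3c$ in another. In both problems $\E s^2\le11$, and at least $15/32$ of the mass lies on each side of the mean. The two means are $-1/c$ and $1/c$, yet the gradients clipped at $c$ have the same law. Any method that sees only these has expected excess risk at least $1/c$ on one of the problems.

\xhdr{Example 2.} Let $f(x,s)=\ip{\mu}{x}$ for all $s$, where $\mu$ has a random direction and norm $c\eta\le1$. There is no gradient noise at all. The privacy noise of DP-SGD, averaged over the run, has norm at least of order $c\eta$. The signal is no stronger than this noise, and the excess risk is of order $c\eta$.

\vspace{2mm}
So on nearly symmetric problems a single threshold still faces the trade-off $\max\{1/c,c\eta\}\ge\eta^{1/2}$, as it would with no symmetry. We ask whether a different private algorithm can profit from rough symmetry, and by how much.

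\subsection{Our results}

\textbf{Balance-based analysis.}
We call the gradient noise \emph{$\gamma$-balanced} if every closed halfspace through the true gradient contains a $\gamma$ fraction of the per-example gradients. Symmetric noise has $\gamma=1/2$, but any constant will do. The condition holds for all log-concave noise and for all noise whose projections have bounded kurtosis, however skewed. We also allow the halfspaces to be moved back by a slack $\beta$. Balanced noise can have a large clipping bias, as in Example 1. We show that the true gradient is nevertheless close to a \emph{bounded reweighting} of the clipped gradients, even when $d\gg n$.

\textbf{Gradient correction mechanism.}
We find the weights by projecting a second gradient estimate onto the set of such reweightings. This estimate uses a much larger threshold, so it has little bias and a great deal of noise. The projection removes the dependence of that noise on the dimension, and its own sensitivity is set by the small threshold.

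\textbf{Optimal rates.}
For convex losses and constant $\gamma$ we obtain excess population risk
\begin{equation}\label{eq:headline}
\frac{\sqrt d}{n\epsilon}+\Big(\frac1{n\epsilon}\Big)^{\frac{k-1}{2k-1}}.
\end{equation}
With bounded variance, accuracy $a$ thus takes $\sqrt d/(\epsilon a)+1/(\epsilon a^3)$ examples, against $\sqrt d/(\epsilon a^2)$ for the algorithms that are optimal in the worst case. For $k=2$ and $\epsilon=1$, the rate \eqref{eq:headline} is an improvement when $d\gg n^{2/3}$, and it equals the Lipschitz rate when $d\ge n^{4/3}$. Our main result, Corollary~\ref{cor:minimax}, is that the full minimax rate is
\[
\frac1{\sqrt n}+\min\Big\{\eta^{1-1/k},\ \ \beta+\frac{\eta}{\gamma^{1+1/k}}+\Big(\frac{1}{\gamma^{1/k}n\epsilon}\Big)^{\frac{k-1}{2k-1}}\Big\},
\]
capped at one, for $\gamma$ bounded away from $1/2$. In particular the exponent $(k-1)/(2k-1)$ cannot be improved. For smooth non-convex objectives, the setting of \citep{CWH20}, we bound the squared population gradient norm by $\eta$ plus a dimension-free term that vanishes with $n$.

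\subsection{Related work}

The clipping bias has been studied for generalized linear models \citep{SSTT21} and under bounded variance \citep{KHS23}, and thresholds can be chosen privately from the data \citep{JK26}. Chen et al.\ \citep{CWH20} also reduce the bias by adding noise before clipping, at the cost of a factor in their descent bound that decays quickly with the dimension. Exact symmetry permits unbiased private estimation of a scalar mean \citep{trilemma}, and symmetric or nearly symmetric noise speeds up non-private heavy-tailed optimization \citep{PGKG24}.

Private convex optimization under moment bounds was studied in \citep{KLZ22,Das23,LR23}. Asi, Liu and Tian \citep{ALT24} attained the rate $n^{-1/2}+\eta^{1-1/k}$, and Lowy \citep{Lowy26} gives a matching lower bound under approximate privacy. This is the best rate we know of that applies to balanced noise. Better rates for mean estimation are known for anisotropic subgaussian data \citep{Dagan24}. We assume neither light tails nor spectral decay.

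Our condition says that the mean has halfspace depth \citep{Tukey75} at least $\gamma$. Depth is a classical measure of symmetry \citep{Grunbaum63}. Private estimators have used it as a score when $n\gtrsim d$ \citep{BGSUZ21}, whereas we never compute it. Our sets of reweightings are the zonoid trimmed regions of Koshevoy and Mosler \citep{KM97}.

Several tools in our proofs are borrowed. Removing Gaussian noise by projecting onto a polytope is due to Nikolov, Talwar and Zhang \citep{NTZ13}. Their polytope is public, while ours is built from the private data, and we bound its influence by the stability argument for regularized minimization \citep{CMS11}. The proof of Theorem~\ref{thm:contain} adapts the monitor argument from adaptive data analysis \citep{DFHPRR15,BNSSSU16}. Binary trees of private gradient estimates appear in \citep{AFKT21,Arora23}. The lower bound uses the score attack \citep{CWZ23}, a form of fingerprinting \citep{BUV14}, together with the rare outliers of \citep{BD14,KMS22,Lowy26}. What we add there is a bulk component that makes the instance balanced without revealing its mean.

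\section{Geometry of Clipped Gradients}\label{sec:geometry}

We minimize $f(x)=\E_{s\sim D}f(x,s)$ over a closed convex set $\X\subseteq\mathbb R^d$, given $n$ independent examples from $D$. We assume $\nabla f(x)=\E\nabla f(x,s)$. For convex $f$, it is enough that this expectation is a subgradient. The gradient noise is $\xi(x,s)=\nabla f(x,s)-\nabla f(x)$. Fix $k\ge2$, $\gamma\in(0,1/2]$ and $\beta\ge0$. Our two assumptions are that, for all $x\in\X$ and $u\in\mathbb R^d$,
\begin{align}
\E\|\nabla f(x,s)\|^k&\le M^k, \label{eq:moment}\\
\Prob\big(\ip{\xi(x,s)}{u}\ge-\beta\|u\|\big)&\ge\gamma. \label{eq:balance}
\end{align}
Noise satisfying \eqref{eq:balance} is \emph{$(\gamma,\beta)$-balanced}. Note that \eqref{eq:moment} implies $\|\nabla f(x)\|\le M$.

Privacy must hold for all datasets, where neighbors differ by replacing one example. We take $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and use three facts about zero-concentrated differential privacy (zCDP) \citep{BS16}. Adding $\mathcal N(0,\tau^2I_d)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\tau^2)$-zCDP. The parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$. We set
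\[
\rho=\frac{\epsilon^2}{16\ln(n/\delta)},
\]
so that even $2\rho$-zCDP implies $(\epsilon,\delta/n)$-DP.

The notation $\tO$ hides powers of $\ln(n/\delta)$ and constants that depend only on $k$. Our bounds use the quantities
\[
r=\frac{k-1}{2k-1},\quad \nu=\frac{1}{\gamma^{1/k}n\epsilon},\quad
A_1=\frac{\eta}{\gamma^{1+1/k}},\quad A_2=\nu^{r},\quad A_3=\Big(\frac{\nu}{\gamma^{1+1/k}}\Big)^{1/2},
\]
and $A=A_1+A_2+A_3$. For constant $\gamma$ and $n\epsilon\ge1$, the sum $A$ has the order of \eqref{eq:headline}. In the upper bounds we take $n$ even and $\gamma n\ge64$. If $\gamma n<64$, then $A\ge1/64$ and a fixed output already meets the bounds.

\subsection{Balance-Based Analysis on Gradient Distribution}

Call $s_1,\dots,s_{n/2}$ the \emph{reference sample}, and put
\[
c=M(2/\gamma)^{1/k},\qquad m=\lfloor\gamma n/64\rfloor,\qquad g(x,s)=\clip(\nabla f(x,s),c).
\]
This threshold does not grow with $n$. By Markov's inequality it affects at most a $\gamma/2$ fraction of the population, so the true gradient stays deep inside the cloud of \emph{clipped} gradients:
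\begin{equation}\label{eq:clippeddepth}
\Prob\big(\ip{g(x,s)-\nabla f(x)}{u}\ge-\beta\|u\|\big)\ge\gamma/2\qquad\text{for all }x,u.
\end{equation}
DP-SGD summarizes this cloud by its average. We keep its \emph{trimmed hull}
\[
K(x)=\Big\{\sum_{i\le n/2}\lambda_i\,g(x,s_i)\ :\ 0\le\lambda_i\le\frac1m,\ \sum_i\lambda_i=1\Big\}.
\]
For a finite list $I$ of points of $\X$, we write $\nabla f(I)$, $\nabla f(I,s)$ and $K(I)$ for the averages over $x\in I$ of $\nabla f(x)$, $\nabla f(x,s)$ and $K(x)$. The last is a Minkowski average. Let $\Pi_K$ denote Euclidean projection onto $K$. The trimmed hull has two useful properties, of which the first needs no assumption on the data.

\begin{theorem}[Sensitivity]\label{thm:sens}
For every list $I$ and every $v\in\mathbb R^d$, replacing one reference example moves $\Pi_{K(I)}(v)$ by at most $2c/m$.
\end{theorem}

The bound holds no matter how far $v$ is from the hull. We will need this, because the vectors we project are dominated by noise.

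The second property is that the hull nearly contains the true gradient. Exact containment is too much to ask when $d>n$, since the hull then has empty interior. Moreover, the point $x$ will itself depend on the reference sample.

\begin{theorem}[Containment]\label{thm:contain}
Assume \eqref{eq:moment} and \eqref{eq:balance}. If $x\in\X$ is the output of a $\rho$-zCDP algorithm run on the reference sample, then
\[
\E\,\dist(\nabla f(x),K(x))^2\le2\beta^2+\tO(M^2)\,(A_1^2+A_3^2).
\]
\end{theorem}

The idea is as follows. If the true gradient were far from the hull, a halfspace would separate them with a margin, and Theorem~\ref{thm:sens} would let us find one privately. That halfspace would hold few reference examples, although by \eqref{eq:clippeddepth} it holds a $\gamma/2$ fraction of the population. A private algorithm cannot find such a set. Proofs of all theorems are in the Appendix.

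\subsection{Balanced distributions beyond symmetry}

In the following examples $u$ is a unit vector and $Y=\ip{\xi}{u}$. Symmetric always means symmetric about zero.

\textbf{Partly symmetric.} Noise with a symmetric mixture component of weight $w$ is $(w/2,0)$-balanced, whatever the other components are. Noise within total variation distance $t<1/2$ of a symmetric law is $(1/2-t,0)$-balanced.

\textbf{Symmetric up to a factor.} If the density satisfies $p(\xi)\le Lp(-\xi)$ everywhere, then $\Prob(Y<0)\le L\,\Prob(Y>0)$. The noise is therefore $(1/(1+L),0)$-balanced.

\textbf{Nearly symmetric projections.} Suppose each $Y$ can be coupled with a symmetric $Y'$ so that $\E|Y-Y'|\le W$. Then $\Prob(|Y-Y'|>4W)\le1/4$, and the noise is $(1/4,4W)$-balanced.

\textbf{Log-concave.} Centered log-concave noise has $\Prob(Y\ge0)\ge1/e$ \citep[Lemma 5.12]{LV07}, so it is $(1/e,0)$-balanced.

\textbf{Bounded kurtosis.} Suppose $\E Y^4\le L(\E Y^2)^2$ for all $u$. H\"older's inequality gives $\E|Y|\ge(\E Y^2/L)^{1/2}$. Since $\E Y=0$, we also have $\E|Y|=2\E Y_+\le2(\E Y^2\,\Prob(Y>0))^{1/2}$. The noise is therefore $(1/(4L),0)$-balanced.

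\section{Correcting Clipping Bias with Projection}\label{sec:mechanism}

The second half of the data is a stream of \emph{fresh} examples, each used at most once. A call to our mechanism takes a list $I$ and a share $w\in[2/n,1]$ of the resources. It draws the next $b=\lfloor wn/2\rfloor$ fresh examples as a batch $B$ and computes
\begin{align}
v&=\frac1b\sum_{s\in B}\clip(\nabla f(I,s),C)+Z_1, & Z_1&\sim\mathcal N(0,\tau_1^2I_d), \label{eq:rough}\\
y&=\Pi_{K(I)}(v)+Z_2, & Z_2&\sim\mathcal N(0,\tau_2^2I_d), \label{eq:release}
\end{align}
where
\[
C=M\Big(\frac{Mb\sqrt\rho}{c}\Big)^{\frac1{2k-1}},\qquad
\tau_1=\frac{\sqrt2\,C}{b\sqrt\rho},\qquad
\tau_2=\frac{\sqrt2\,c}{m\sqrt{w\rho}}.
\]
It returns the \emph{corrected gradient} $y$. The projection is a convex quadratic program with $|I|n/2$ variables.

We consider sequences of calls whose shares are fixed in advance and sum to at most one. Each list may depend arbitrarily on the earlier outputs.

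\begin{theorem}[Privacy]\label{thm:privacy}
The sequence of outputs is $\rho$-zCDP, and hence $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:accuracy}
Under \eqref{eq:moment} and \eqref{eq:balance}, every call with share $w$ satisfies
\[
\E\|y-\nabla f(I)\|^2\le4\beta^2+\tO(M^2)\Big(\frac{A_1^2}{w}+\frac{A_2^2}{w^{2r}}+A_3^2\Big).
\]
\end{theorem}

\textbf{Remark on the two thresholds.} Take $M=w=1$ and constant $\gamma$. The estimate $v$ has squared bias $C^{2-2k}$ and squared noise $d\tau_1^2\approx C^2\eta^2$. After projection, the noise matters only through its inner products with the $n/2$ clipped gradients, and it contributes about $\tau_1\approx C/(n\epsilon)$. Balancing this against $C^{2-2k}$ gives $A_2^2$. The dimension is paid for only at the small threshold $c$.

\section{Private SGD with Corrected Gradients}\label{sec:opt}

\subsection{Convex objectives}

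The errors in Theorem~\ref{thm:accuracy} need not have mean zero, so they need not cancel over many small steps. We therefore revise our steps on a dyadic schedule. After a block of iterations, we estimate the average gradient of the whole block again and replace its steps by a single one. Long blocks are few, so their estimates can be accurate.

Let $J$ be the largest integer with $J2^J\le n$. Put $T=2^J$, $\theta=1/(2J)$ and $\alpha_j=\alpha_0(1+1/J)^{-j}$. The procedure $\mathsf{Run}(0,z)$ returns the list $(z)$. For $j\ge1$, the procedure $\mathsf{Run}(j,z)$ does the following.
\begin{enumerate}
\item Compute $I=\mathsf{Run}(j-1,z)$. Get a corrected gradient $y$ for $I$ with share $2^{j}/(JT)$.
\item Set $z'=(1-\theta)\,\Pi_\X(z-\alpha_{j-1}|I|\,y)+\theta z$.
\item Return $I$ followed by $\mathsf{Run}(j-1,z')$.
\end{enumerate}
The output $\bar x$ is the average of the $T$ points of $\mathsf{Run}(J,z)$, for any fixed $z\in\X$. There are $T/2^j$ calls at level $j$, so the shares sum to one, and each is at least $2/n$.

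\begin{theorem}[Convex convergence]\label{thm:convex}
Let $f$ be convex, let $\X$ have diameter at most $R$, and assume \eqref{eq:moment} and \eqref{eq:balance}. With $\alpha_0$ chosen as in Appendix~\ref{app:convex}, the algorithm above is $(\epsilon,\delta)$-DP, runs in polynomial time, and satisfies
\[
\E f(\bar x)-\min_\X f\le\tO\big(R\,(\beta+MA)\big).
\]
\end{theorem}

The theorem requires no smoothness, and the individual losses need not be convex.

\subsection{Smooth non-convex objectives}

Now let $\X=\mathbb R^d$, let $\nabla f$ be $G$-Lipschitz, and let $D_f>0$ bound $f(x_1)-\inf f$. We run $x_{t+1}=x_t-y_t/G$ for $T$ steps, where $y_t$ is a corrected gradient for the list $(x_t)$ with share $1/T$.

\begin{theorem}[Non-convex convergence]\label{thm:nonconvex}
Assume \eqref{eq:moment} and \eqref{eq:balance}, and put $\Gamma=GD_f/M^2$. With $T$ chosen as in Appendix~\ref{app:nonconvex}, this algorithm is $(\epsilon,\delta)$-DP and
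\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le4\beta^2+\tO(M^2)\Big(\sqrt\Gamma\,A_1+(\Gamma\nu)^{\frac{2k-2}{4k-3}}+A^2\Big).
\]
\end{theorem}

\textbf{Remark on convergence rate.} For constant $\gamma$, the term with $A_1$ is $M\sqrt{GD_f}\,\eta$. This has the form of the privacy term in Theorem 5 of \citep{CWH20}. When $\beta=0$, their Wasserstein term is replaced by terms that tend to zero. We need the moment bound \eqref{eq:moment}, which they do not, and our guarantee is for the population rather than the sample. From moment bounds alone, the analysis of DP-SGD in \citep{Das23} gives $\eta^{(2k-2)/(2k-1)}$ in place of $\eta$.

\section{Optimality}\label{sec:lower}

Let $\mathcal C$ be the following class of problems. The domain $\X\subset\mathbb R^d$ is compact and convex with diameter at most $R$. Every loss $f(\cdot,s)$ is convex and continuously differentiable, and $\E\sup_{x\in\X}\|\nabla f(x,s)\|^k\le M^k$. The noise is $(\gamma,\beta)$-balanced. This is the class studied in \citep{LR23,ALT24} with \eqref{eq:balance} added. Define
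\[
\mathcal E=\min\Big\{1,\ \frac1{\sqrt n}+\min\Big\{\eta^{1-1/k},\ \frac\beta M+A_1+A_2\Big\}\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $k\ge2$ and $\gamma_0\in(0,1/2)$. There is $c_0>0$ with the following property. For all $n,d\ge1$, $M,R>0$, $\gamma\in(0,\gamma_0]$, $\beta\ge0$, $\epsilon\in(0,1]$ and $\delta\le(16n)^{-2}$, every $(\epsilon,\delta)$-DP algorithm has expected excess risk at least $c_0MR\,\mathcal E$ on some problem in $\mathcal C$.
\end{theorem}

The term $A_2$ has a geometric explanation. A cloud of unit radius that is spread over $\kappa$ dimensions has width $\kappa^{-1/2}$ in each of them. Rare outliers can thus move the mean by $a\approx\kappa^{-1/2}$ without destroying balance. Privacy hides such outliers as long as $a\lesssim(\sqrt\kappa/(n\epsilon))^{1-1/k}$. Eliminating $\kappa$ gives $a\approx(n\epsilon)^{-r}$.

For the branch $\eta^{1-1/k}$ of the upper bound we use Theorem 1 of \citep{ALT24}. On $\mathcal C$, even without \eqref{eq:balance}, it gives a $\rho$-zCDP algorithm whose excess risk is, with probability $1-p$,
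\[
O\Big(MR\sqrt{\ln(1/p)/n}+MR\big(\sqrt d\,\ln(1/p)/(n\sqrt\rho)\big)^{1-1/k}\Big).
\]

\begin{corollary}[Minimax rate]\label{cor:minimax}
In the range of Theorem~\ref{thm:lower}, with $\delta>0$, the minimax expected excess risk of $(\epsilon,\delta)$-DP algorithms on $\mathcal C$ lies between $c_0MR\,\mathcal E$ and $\tO(MR\,\mathcal E)$.
\end{corollary}

\begin{proof}
Every point of $\X$ has excess risk at most $MR$. The result of \citep{ALT24} with $p=1/n$ therefore gives $\tO(MR(n^{-1/2}+\eta^{1-1/k}))$ in expectation. It remains to treat the case $\beta/M+A_1+A_2\le\eta^{1-1/k}$. Here $\nu^r\le\eta^{1-1/k}$, which is the same as $\nu^{1-r}\le\eta$. Hence $A_3^2\le A_1A_2$ and $A\le2(A_1+A_2)$, and Theorem~\ref{thm:convex} applies.
\end{proof}

\textbf{Remark on unknown balance.} The parameters $\gamma$ and $\beta$ need not be known. On disjoint parts of the data, run the algorithm of \citep{ALT24}, and run ours for the $O(\ln^2n)$ pairs $(\gamma,\beta/M)$ of powers of two in $[1/n,1/2]$. Fix $x_0\in\X$. For a candidate output $x$ and $t$ uniform on $[0,1]$, the scalar $\ip{\nabla f(x_0+t(x-x_0),s)}{x-x_0}$ has mean $f(x)-f(x_0)$ and $k$-th absolute moment at most $(MR)^k$. Clipping and noising it on a further part of the data estimates this mean with expected error $\tO(MR(n^{-1/2}+(n\epsilon)^{-(1-1/k)}))$. Returning the candidate with the smallest estimate adds at most twice the sum of these errors. The excess risk is then $\tO(MR\,\mathcal E)$ simultaneously for every pair $(\gamma,\beta)$ for which the noise is balanced.

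\section{Conclusion and Future Work}

The dimension-dependent price of heavy tails in private convex optimization comes from distributions whose mean lies outside their bulk. When the mean has constant depth, the clipping bias can be corrected at a cost that does not depend on the dimension, and we have determined that cost up to logarithms.

Several questions remain. We do not know whether the non-convex rate is optimal. Our lower bound does not cover the endpoint $\gamma=1/2$. The projection costs more than a step of DP-SGD, and a minibatch version would be useful. Finally, our results are theoretical. Random projections such as those in \citep{CWH20} do not verify a condition on all directions, so the values of $\gamma$ and $\beta$ for trained networks have yet to be measured.

\appendix

\section{Proof of Theorem \ref{thm:sens}}

Let $K$ and $K'$ be the sets $K(I)$ for two neighboring reference samples. Let $h(u)=\max_{z\in K}\ip zu$ and $h'(u)=\max_{z\in K'}\ip zu$ be their support functions. We first show that $h-h'$ is $(2c/m)$-Lipschitz. Support functions commute with Minkowski averages, so we may assume $I=(x)$.

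In that case $m\,h(u)$ is the sum of the $m$ largest values of $\ip{g(x,s_i)}{u}$. Let $t_1(u)\ge t_2(u)\ge\cdots$ be these values for the $n/2-1\ge m$ examples common to both samples. Let $g$ and $g'$ be the two remaining clipped gradients. Then
\[
m\,h(u)=t_1(u)+\dots+t_{m-1}(u)+\max\{t_m(u),\ip gu\},
\]
and the same holds for $h'$ with $g'$. Therefore
\[
m\,(h-h')(u)=\max\{t_m(u),\ip gu\}-\max\{t_m(u),\ip{g'}u\}.
\]
Order statistics of $c$-Lipschitz functions are $c$-Lipschitz, so the right side is $2c$-Lipschitz.

Put $e=v-\Pi_K(v)$ and $e'=v-\Pi_{K'}(v)$. The point $\Pi_K(v)$ maximizes $\ip{\cdot}{e}$ over $K$, so it is a subgradient of $h$ at $e$. Hence $e$ minimizes the $1$-strongly convex function $F(u)=h(u)+\frac12\|u-v\|^2$. Likewise $e'$ minimizes $F'(u)=h'(u)+\frac12\|u-v\|^2$. Adding the two strong convexity inequalities gives
\[
\|e-e'\|^2\le F(e')-F(e)+F'(e)-F'(e')=(h-h')(e')-(h-h')(e)\le\frac{2c}m\|e-e'\|.
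\]
Since $e-e'=\Pi_{K'}(v)-\Pi_K(v)$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:contain}}

Write $\mu=\nabla f(x)$, $g_i=g(x,s_i)$ and $e=\mu-\Pi_{K(x)}(\mu)$. We must bound $\E\|e\|^2$. Since $\|\mu\|\le M\le c$, we always have $\|e\|\le2c$ and $\|g_i-\mu\|\le2c$.

For the analysis only, draw an independent $Z\sim\mathcal N(0,\tau^2I_d)$ with $\tau=\sqrt2\,c/(m\sqrt\rho)$, and put $U=e+Z$. For fixed $x$, the vector $e$ has sensitivity $2c/m$ by Theorem~\ref{thm:sens}. Thus $(x,U)$ is a $2\rho$-zCDP function of the reference sample, and in particular it is $(1,1/n)$-DP. Define
\[
H=\{s:\ip{g(x,s)-\mu}{U}\ge-\beta\|U\|\},\qquad N=\#\{i\le n/2:s_i\in H\}.
\]
The set $H$ is determined by $(x,U)$, and $D(H)\ge\gamma/2$ by \eqref{eq:clippeddepth}.

\subsection{When the halfspace holds many examples}

Suppose $N\ge m$. Let $z$ be the average of $g_i$ over $m$ indices with $s_i\in H$. Then $z\in K(x)$, so the projection inequality gives
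\[
\ip{z-\mu}{e}=\ip{z-\Pi_{K(x)}(\mu)}{e}-\|e\|^2\le-\|e\|^2.
\]
By the definition of $H$, we also have $\ip{z-\mu}{e+Z}\ge-\beta\|e\|-\beta\|Z\|$. Let $W=\max\{0,\max_i\ip{g_i-\mu}{Z}\}$. Subtracting the two inequalities gives $\|e\|^2\le W+\beta\|e\|+\beta\|Z\|$, and therefore
\[
\|e\|^2\le2W+2\beta^2+\|Z\|^2.
\]
The vector $Z$ is independent of $x$ and the sample. The standard bound on Gaussian maxima thus gives $\E W\le2c\tau\sqrt{2\ln n}$, and
\begin{equation}\label{eq:many}
\E\big[\|e\|^2\,\mathbf 1_{N\ge m}\big]\le2\beta^2+d\tau^2+4c\tau\sqrt{2\ln n}.
\end{equation}

\subsection{When the halfspace holds few examples}

We show that $\Prob(N<m)\le4/m$. Let $\zeta$ be an independent standard Laplace variable, and let $\mathcal F$ be the event $N+\zeta\le m$. Given $(x,U)$, the count $N$ has sensitivity one. By basic composition, $(x,U,\mathbf 1_{\mathcal F})$ is $(2,1/n)$-DP.

Let $s'\sim D$ be independent of everything else. Replacing $s_i$ by $s'$ produces a neighboring sample, and exchanging $s_i$ with $s'$ preserves the joint law of the examples. Since $\exp(2)<8$, it follows that
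\[
\frac\gamma2\,\Prob(\mathcal F)\le\Prob(\mathcal F,\ s'\in H)\le8\,\Prob(\mathcal F,\ s_i\in H)+\frac1n.
\]
Sum over $i\le n/2$. On $\mathcal F$ we have $N\le m+|\zeta|$, and $\E|\zeta|=1$. Hence
\[
16m\,\Prob(\mathcal F)\le\frac{\gamma n}4\,\Prob(\mathcal F)\le8\,\E[N\mathbf 1_{\mathcal F}]+\frac12\le8m\,\Prob(\mathcal F)+\frac{17}2.
\]
So $\Prob(\mathcal F)\le2/m$. The event $\mathcal F$ occurs whenever $N<m$ and $\zeta\le0$, which gives $\Prob(N<m)\le4/m$.

Combining this with \eqref{eq:many} and $\|e\|\le2c$, we get
\[
\E\|e\|^2\le2\beta^2+d\tau^2+4c\tau\sqrt{2\ln n}+16c^2/m.
\]
Finally, $m\ge\gamma n/128$. Thus $d\tau^2=\tO(M^2A_1^2)$ and $c^2/m\le c\tau=\tO(M^2A_3^2)$. \qed

\section{Proof of Theorem \ref{thm:privacy}}

Suppose the two datasets differ in a fresh example. That example enters at most one call, and only through the average in \eqref{eq:rough}, which has sensitivity $2C/b$. This step is $\rho$-zCDP by the choice of $\tau_1$. The earlier outputs have the same law for both datasets, and the later ones are post-processing.

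Now suppose they differ in a reference example. We may also reveal the vector $v$ in each call. Given the past, $v$ has the same law for both datasets. Given the past and $v$, the projection in \eqref{eq:release} has sensitivity $2c/m$ by Theorem~\ref{thm:sens}, so $y$ is $w\rho$-zCDP. The shares sum to at most one, and composition completes the proof. \qed

\section{Proof of Theorem \ref{thm:accuracy}}

By scaling we may take $M=1$. Put $\mu=\nabla f(I)$, $\mu'=\Pi_{K(I)}(\mu)$ and $p=\Pi_{K(I)}(v)$. Since $Z_2$ is independent and centered,
\begin{equation}\label{eq:three}
\E\|y-\mu\|^2\le2\E\|\mu-\mu'\|^2+2\E\|p-\mu'\|^2+d\tau_2^2.
\end{equation}
The last term is $\tO(A_1^2/w)$.

For the first term, let $x$ be a uniformly random element of $I$. By convexity, $\|\mu-\mu'\|^2$ is at most the average over $x$ of $\dist(\nabla f(x),K(x))^2$. Conditionally on the fresh half of the data, the reference sample is still i.i.d., and $x$ is a $\rho$-zCDP function of it by Theorem~\ref{thm:privacy}. Theorem~\ref{thm:contain} then gives
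\[
\E\|\mu-\mu'\|^2\le2\beta^2+\tO(A_1^2+A_3^2).
\]

For the second term, condition on $I$ and the reference sample. The batch $B$ and the noise $Z_1$ are independent of both. Write $v=\mu+\Delta+Z_1$. The projection inequalities $\ip{v-p}{\mu'-p}\le0$ and $\ip{\mu-\mu'}{p-\mu'}\le0$ give
\[
\|p-\mu'\|^2\le\ip{v-\mu'}{p-\mu'}\le\ip{\Delta+Z_1}{p-\mu'}.
\]
It follows that $\|p-\mu'\|^2\le\|\Delta\|^2+2\ip{Z_1}{p-\mu'}$. Here $\E\ip{Z_1}{\mu'}=0$. Because $p\in K(I)$, we also have
\[
\E\ip{Z_1}{p}\le\frac1{|I|}\sum_{x\in I}\E\max_{i\le n/2}\ip{Z_1}{g(x,s_i)}\le c\tau_1\sqrt{2\ln n}.
\]
By convexity, $Y=\nabla f(I,s)$ satisfies $\E\|Y\|^k\le1$. Clipping $Y$ at $C$ moves its mean by at most $\E[\|Y\|\mathbf 1_{\|Y\|>C}]\le C^{1-k}$, and leaves its second moment at most one. Hence $\E\|\Delta\|^2\le1/b+C^{2-2k}$, and
\[
\E\|p-\mu'\|^2\le\frac1b+C^{2-2k}+2c\tau_1\sqrt{2\ln n}.
\]
Our choice of $C$ makes both $C^{2-2k}$ and $c\tau_1/\sqrt2$ equal to $(c/(b\sqrt\rho))^{2r}$. Since $b\ge wn/4$, this is $\tO((\nu/w)^{2r})$. Since $2r<1$, $wn\ge1$ and $\nu\ge1/n$, we also have $1/b\le4/(wn)\le4(\nu/w)^{2r}$. Substituting into \eqref{eq:three} proves the theorem. \qed

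\section{Proof of Theorem \ref{thm:convex}}\label{app:convex}

Privacy follows from Theorem~\ref{thm:privacy}. The algorithm solves fewer than $n$ convex quadratic programs of polynomial size. Accuracy rests on a deterministic inequality.

\begin{lemma}\label{lem:regret}
Suppose an execution of $\mathsf{Run}(j,z)$ with $z\in\X$ returns the list $I$. Define
\[
P=\frac{|I|\,\alpha_0M^2}2+2J\alpha_0\sum_{(I',y')}|I'|^2\,\|y'-\nabla f(I')\|^2,
\]
where the sum is over the calls to the mechanism made during this execution. Then for all $u\in\X$,
\[
\sum_{x\in I}\ip{\nabla f(x)}{x-u}\le\frac{\|u-z\|^2}{2\alpha_j}+P.
\]
\end{lemma}

\begin{proof}
For $j=0$ this is Young's inequality with $\|\nabla f(z)\|\le M$. Let $j\ge1$ and $\alpha=\alpha_{j-1}$. Let $I_1,I_2$ be the two halves of $I$, with corresponding quantities $P_1,P_2$. By induction, the function
\[
\phi(u)=\frac{\|u-z\|^2}{2\alpha}+P_1-\sum_{x\in I_1}\ip{\nabla f(x)}{x-u}
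\]
is nonnegative on $\X$. It is $(1/\alpha)$-strongly convex, and its minimizer over $\X$ is $z^*=\Pi_\X(z-\alpha|I_1|\nabla f(I_1))$. Therefore $\phi(u)\ge\|u-z^*\|^2/(2\alpha)$ on $\X$. Adding the induction hypothesis for $I_2$ gives
\begin{equation}\label{eq:halves}
\sum_{x\in I}\ip{\nabla f(x)}{x-u}\le\frac{\|u-z\|^2-\|u-z^*\|^2+\|u-z'\|^2}{2\alpha}+P_1+P_2.
\end{equation}
Let $z^+=\Pi_\X(z-\alpha|I_1|y)$, so that $\|z^+-z^*\|\le\alpha|I_1|\,\|y-\nabla f(I_1)\|$. We can write
\[
u-z'=(1-\theta)(u-z^*)+\theta\Big[(u-z)-\frac{1-\theta}\theta(z^+-z^*)\Big].
\]
By convexity of the squared norm,
\[
\|u-z'\|^2\le\|u-z^*\|^2+2\theta\|u-z\|^2+\frac2\theta\|z^+-z^*\|^2.
\]
Substitute this into \eqref{eq:halves}. The coefficient of $\|u-z\|^2$ becomes $(1+2\theta)/(2\alpha)=1/(2\alpha_j)$. The new error term is at most $2J\alpha_0|I_1|^2\|y-\nabla f(I_1)\|^2$, as required.
\end{proof}

By Theorem~\ref{thm:accuracy}, there is a number $V=\tO(\beta+MA)$, determined by the parameters of the problem, such that every call with share $w$ has mean squared error at most $V^2/w$. At level $j$ there are $T/2^j$ calls, each with $|I'|=2^{j-1}$ and share $2^j/(JT)$. For the whole execution, this gives
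\[
\E P\le\frac{T\alpha_0M^2}2+2J\alpha_0\sum_{j=1}^J\frac T{2^j}\cdot4^{j-1}\cdot\frac{JTV^2}{2^j}
=\frac{\alpha_0T^2\bar V^2}2,\qquad\text{where }\bar V^2=\frac{M^2}T+J^3V^2.
\]
Apply Lemma~\ref{lem:regret} with $u$ a minimizer of $f$, and use convexity of $f$ and $\alpha_J\ge\alpha_0/3$. With $\alpha_0=R/(T\bar V)$ we obtain
\[
\E f(\bar x)-\min_\X f\le\frac{3R^2}{2\alpha_0T}+\frac{\alpha_0T\bar V^2}2=2R\bar V.
\]
Finally, $T\ge n/(2J+2)$ and $1/n\le A_2^2$, so $\bar V=\tO(\beta+MA)$. \qed

\section{Proof of Theorem \ref{thm:nonconvex}}\label{app:nonconvex}

Take
\[
T=\Big\lceil\min\Big\{\frac{\sqrt\Gamma}{A_1},\ \Big(\frac\Gamma{\nu^{2r}}\Big)^{\frac1{1+2r}},\ \frac n2\Big\}\Big\rceil.
\]
The shares $1/T$ are at least $2/n$ and sum to one, so privacy follows from Theorem~\ref{thm:privacy}. By smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac{\ip{\nabla f(x_t)}{y_t}}G+\frac{\|y_t\|^2}{2G}
=f(x_t)-\frac{\|\nabla f(x_t)\|^2}{2G}+\frac{\|y_t-\nabla f(x_t)\|^2}{2G}.
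\]
Summing over $t$ and applying Theorem~\ref{thm:accuracy} gives
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le4\beta^2+\tO(M^2)\Big(\frac\Gamma T+A_1^2T+(\nu T)^{2r}+A_3^2\Big).
\]
Put $Q=(\Gamma\nu)^{2r/(1+2r)}$, and note that $2r/(1+2r)=(2k-2)/(4k-3)$. By the choice of $T$,
\[
\frac\Gamma T\le\sqrt\Gamma A_1+Q+\frac{2\Gamma}n,\qquad
A_1^2T\le\sqrt\Gamma A_1+A_1^2,\qquad
(\nu T)^{2r}\le Q+A_2^2.
\]
If $\Gamma\le n$, then $\Gamma/n\le Q$ and the theorem follows. If $\Gamma>n$, then $Q\ge1$ and it follows from $\|\nabla f\|\le M$. \qed

\section{Proof of Theorem \ref{thm:lower}}

By rescaling the domain and the losses, it suffices to take $R=2$ and $M$ equal to a sufficiently large constant depending on $k$. Let $\X$ be the unit ball. Every example $s$ contains a vector $z$, and for a parameter $a\in(0,1]$ the loss is
\[
f(x,s)=\frac a2\|x\|^2-\ip zx.
\]
If $\E z=a\omega$ with $\|\omega\|\le1$, then the excess risk of $x$ is $\frac a2\|x-\omega\|^2$. The gradient noise is $\xi=a\omega-z$ at every $x$, and $\sup_x\|\nabla f(x,s)\|\le1+\|z\|$.

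\subsection{The sampling term}

Let $a=1/(2\sqrt n)$. Let the first coordinate of $z$ be $\mathcal N(a,1)$ or $\mathcal N(-a,1)$, and let the other coordinates vanish. The noise is symmetric, so both problems lie in $\mathcal C$. The two laws of the dataset have Kullback--Leibler divergence $1/2$, and hence total variation distance at most $1/2$. On one of the problems, the output is therefore at distance at least one from the minimizer with probability at least $1/4$. The expected excess risk there is at least $a/8$.

\subsection{A family of hard instances}

Put $\psi=(1+2\gamma_0)/4$, so that $\max\{\gamma_0,1/4\}<\psi<1/2$. Define $t>0$ by $\Prob(\mathcal N(0,1)\ge t)=\psi$. Let
\[
a_0=\min\{1/5,\ t/2,\ 1-\gamma_0/\psi\}.
\]
Given $a\in(0,a_0]$, an integer $1\le\kappa\le d$ and $\iota\in\{0,1\}$, set
\[
\lambda=\gamma/\psi\le4\gamma,\qquad\sigma=\gamma^{-1/k},\qquad q=a^{k/(k-1)},\qquad L=(1-\iota\lambda)\,a/q.
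\]
Note that $\lambda+q\le1$. Identify $\mathbb R^\kappa$ with the first $\kappa$ coordinates of $\mathbb R^d$, and let $\omega\in[-\kappa^{-1/2},\kappa^{-1/2}]^\kappa$. An example from $D_\omega$ consists of a label and a vector $z\in\mathbb R^\kappa$:
\[
\begin{array}{lll}
\text{bulk,}&\text{with probability }\lambda:&z\sim\mathcal N(\iota a\omega,\ (\sigma^2/\kappa)I_\kappa),\\[2pt]
\text{outlier,}&\text{with probability }q:&z\sim\mathcal N(L\omega,\ (L^2/\kappa)I_\kappa),\\[2pt]
\text{null,}&\text{otherwise}:&z=0.
\end{array}
\]
Then $\E z=a\omega$. Since $\lambda\sigma^k\le4$ and $qL^k\le1$, the moment $\E(1+\|z\|)^k$ is bounded by a constant depending only on $k$. So $D_\omega$ defines a problem in $\mathcal C$ whenever its noise is balanced.

\begin{lemma}\label{lem:score}
Let $h=q+\iota\lambda a/\sigma$, and suppose $n\epsilon h\le\sqrt\kappa$. Then every $(\epsilon,\delta)$-DP algorithm with $\delta\le(16n)^{-2}$ has expected excess risk at least $a/242$ on some $D_\omega$.
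\end{lemma}

\begin{proof}
Let $\hat\omega$ consist of the first $\kappa$ coordinates of the output, so that $\|\hat\omega-\omega\|\le2$. Draw $\omega$ from the density $\chi(\omega)\propto\prod_j\cos^2(\pi\sqrt\kappa\,\omega_j/2)$ on the cube. This density vanishes on the boundary, and $\E\|\nabla\ln\chi(\omega)\|^2=\pi^2\kappa^2$. Put $\Delta^2=\E\|\hat\omega-\omega\|^2$. It suffices to show that $\Delta\ge1/11$.

Let $S(s)$ be the gradient in $\omega$ of the log-density of one example. It equals $\iota(a\kappa/\sigma^2)(z-a\omega)$ on the bulk, $(\kappa/L)(z-L\omega)$ on outliers, and zero on null examples. Given the label it is a centered Gaussian, with covariance $\iota(a/\sigma)^2\kappa I_\kappa$ on the bulk and $\kappa I_\kappa$ on outliers. Since $a\le\sigma$, for every fixed $u$ we have
\begin{equation}\label{eq:score}
\E_\omega S=0,\qquad\E_\omega|\ip uS|\le\sqrt\kappa\,h\,\|u\|,\qquad\E_\omega\|S\|^2\le\kappa^2.
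\end{equation}
Put $Y_i=\ip{\hat\omega-\omega}{S(s_i)}$ and $F(\omega)=\E_\omega\hat\omega$. Because $\hat\omega$ is bounded, we may differentiate under the integral to get $\sum_i\E_\omega Y_i=\operatorname{div}F(\omega)$. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:correlation}
\sum_{i=1}^n\E Y_i=\kappa-\E\ip{F(\omega)-\omega}{\nabla\ln\chi(\omega)}\ge\kappa(1-\pi\Delta).
\end{equation}

We now use privacy to bound the same sum from above. Fix $\omega$. Define $Y_i'$ like $Y_i$, except that $\hat\omega$ is computed with $s_i$ replaced by an independent copy. By \eqref{eq:score},
\[
\E_\omega Y_i'=0,\qquad\E_\omega|Y_i'|\le\sqrt\kappa\,h\,\E_\omega\|\hat\omega-\omega\|,
\]
and both $Y_i$ and $Y_i'$ have second moment at most $4\kappa^2$. For $x>0$, privacy and Chebyshev's inequality give
\[
\Prob_\omega(Y_i>x)\le e^\epsilon\,\Prob_\omega(Y_i'>x)+\min\{\delta,4\kappa^2/x^2\}.
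\]
Integrating over $x$ yields $\E_\omega(Y_i)_+\le e^\epsilon\E_\omega(Y_i')_++4\kappa\sqrt\delta$. The same argument for the negative parts, with the roles exchanged, yields $\E_\omega(Y_i)_-\ge e^{-\epsilon}\E_\omega(Y_i')_--4\kappa\sqrt\delta$. Each part of $Y_i'$ has mean $\E_\omega|Y_i'|/2$, and $\sinh\epsilon\le2\epsilon$. Hence
\[
\E_\omega Y_i\le2\epsilon\,\E_\omega|Y_i'|+8\kappa\sqrt\delta.
\]
Summing over $i$ and averaging over $\omega$, we get
\[
\sum_{i=1}^n\E Y_i\le2n\epsilon\sqrt\kappa\,h\,\Delta+8n\kappa\sqrt\delta\le2\kappa\Delta+\kappa/2.
\]
Together with \eqref{eq:correlation}, this gives $\Delta\ge1/(2\pi+4)\ge1/11$.
\end{proof}

\subsection{The three privacy terms}

We apply Lemma~\ref{lem:score} three times. In each case the bulk alone makes the noise balanced.

\xhdr{The term $A_1$.} Take $\iota=1$, $\kappa=d$ and $a=a_0\min\{1,\eta^{1-1/k},A_1\}$. On the bulk, $\xi$ is a centered Gaussian, so $\Prob(\ip\xi u\ge0)\ge\lambda/2\ge\gamma$. We have $q\le a_0\eta$ and $\lambda a/\sigma\le4\gamma^{1+1/k}a\le4a_0\eta$. Thus $h\le\eta$, which is the hypothesis of the lemma.

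\xhdr{The term $A_2$.} Take $\iota=0$, $a=a_0\min\{1,\eta^{1-1/k},A_2\}$ and
\[
\kappa=\min\{d,\lfloor(t\sigma/a)^2\rfloor\}\ge1.
\]
Since $\xi\in\mathbb R^\kappa$, it suffices to check balance for unit vectors $u\in\mathbb R^\kappa$. On the bulk, $\ip\xi u$ is Gaussian with mean at least $-a$ and standard deviation $\sigma/\sqrt\kappa\ge a/t$. Thus $\Prob(\ip\xi u\ge0)\ge\lambda\psi=\gamma$.

Here $h=q$. If $\kappa=d$, the hypothesis of the lemma holds because $q\le\eta$. Otherwise $\sqrt\kappa\ge t\sigma/(2a)$. Since $qa=a^{1/r}\le a_0\nu=a_0\sigma/(n\epsilon)$, we get $n\epsilon q\le a_0\sigma/a\le\sqrt\kappa$.

\xhdr{The term $\beta$.} If $\beta>0$, take $\iota=0$, $\kappa=d$ and $a=a_0\min\{1,\eta^{1-1/k},\beta\}$. On the bulk, $\ip\xi u$ is Gaussian with mean at least $-\beta\|u\|$. Thus $\Prob(\ip\xi u\ge-\beta\|u\|)\ge\lambda/2\ge\gamma$. Again $h=q\le\eta$.

\vspace{2mm}
The largest of these values of $a$ is at least $\frac{a_0}3\min\{1,\eta^{1-1/k},\beta+A_1+A_2\}$. Combining this with the sampling term, and recalling that $M$ and $R$ are constants, proves the theorem. \qed

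\end{document}
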